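# Minimax prediction and regression for mean-reverting diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In regular parametric Markov models that mix fast enough, Bosq and Onzon showed that the quadratic error of prediction (QEP) of a plug-in predictor is asymptotically equivalent to the quadratic error of estimation of the regression function (QER). Their main example is the Ornstein-Uhlenbeck process. We determine how far this extends, in the minimax sense, when the linear drift is replaced by an unknown nonincreasing one.

We consider stationary real diffusions with unit diffusion coefficient and a nonincreasing Lipschitz drift, with no bound on the Lipschitz constant. The path is observed continuously on $[0,T]$ and the horizon is $h\leqslant T/4$. The minimax QEP is of exact order $h(h/T)^{4/5}$, whereas the minimax QER is of exact order $h(h/T)^{1/2}$.

When the slope of the drift is at most $-\theta$, with $0<\theta\leqslant 1/h$, both risks are determined up to logarithmic factors. For fixed $h$ and $\theta=T^{-\alpha}$, $\alpha>0$, they have the same exponent if and only if $\alpha\leqslant 2/5$.

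**Keywords:** forecasting, regression, minimax risk, shape constraint, Ornstein-Uhlenbeck process

**AMS subject classifications:** 62M20, 62M05, 62G08, 62C20

## 1. Introduction

We study the prediction of $X_{T+h}$ from a record $X_{(T)}=(X_t,\,0\leqslant t\leqslant T)$ of a stationary Markov process. Let $\mu$ be the law of $X_T$ and $r(x)=\mathrm E[X_{T+h}\mid X_T=x]$. For a predictor $p$ based on $X_{(T)}$,
$$\mathrm E(p-X_{T+h})^2=\mathrm E\big(p-r(X_T)\big)^2+\mathrm E\big(r(X_T)-X_{T+h}\big)^2 .$$
Only the first term on the right depends on $p$. Following Bosq and Onzon [2], we call it the QEP. The QER of an estimator $\widehat r$ of the function $r$ is
$$\int \mathrm E\big(\widehat r(x)-r(x)\big)^2\,d\mu(x).$$
The first risk evaluates the error at the end of the observed path, and the second at an independent point.

For smooth models with a real parameter, [2] gives mixing and moment conditions under which the two risks of a plug-in rule are equivalent and of order $1/T$. Onzon [14] treats locally asymptotically normal families with several parameters. Ing and Wei [8] compare the analogous risks for autoregressions of infinite order. For finite Markov chains, Han, Jana and Wu [7] find the minimax prediction risk without a spectral gap, where estimation of the transition matrix may be impossible.

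Our question arises from the running example of [2], the process $dX_t=-\theta X_t\,dt+dW_t$. Its efficiency bound for both risks is $h^2e^{-2\theta h}/T$. This is at most $h^2/T$ however weak the mean reversion is. One may therefore ask whether the rate, and the agreement of the two risks, follow from mean reversion alone.

We consider
$$dX_t=b(X_t)\,dt+dW_t, \tag{1}$$
where $b$ is Lipschitz, with an arbitrary constant, and $b'\leqslant-\theta\leqslant0$. Let $R^*_T(\theta)$ and $\rho^*_T(\theta)$ be the minimax QEP and QER over the stationary processes of this form. We prove, for $T\geqslant4h$, that
$$R_T^*(0)\asymp h\Big(\frac hT\Big)^{4/5},\qquad \rho_T^*(0)\asymp h\Big(\frac hT\Big)^{1/2},$$
where $\asymp$ means equality up to absolute constant factors. For fixed $h$ and $\alpha>0$ we obtain
$$R_T^*(T^{-\alpha})=T^{-\max(1-\alpha/2,\;4/5)+o(1)},\qquad \rho_T^*(T^{-\alpha})=T^{-\max(1-\alpha/2,\;1/2)+o(1)}.$$
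The relaxation time of the process is at most $1/\theta$. Thus the two problems separate when this bound passes $T^{2/5}$, long before it becomes comparable with the length of the record.

The nonparametric theory of ergodic diffusions (see [10], [5]) mostly concerns the drift and the invariant density, under fixed smoothness and ergodicity constants. Here no such constants are available. The invariant density is log-concave and $2b$ is its score. For independent data, the score of a log-concave density is studied in [11], and the density itself has minimax rate $n^{-4/5}$ in squared Hellinger distance [9]. Our lower bound has a different origin, since for each fixed drift both risks can be made $\mathcal O(T^{-1}\log^3T)$. To our knowledge, the minimax risks above have not been determined before.

Section 2 sets out the model. Section 3 contains the lower bounds. Section 4 gives an estimator of the regression function that attains the rate $T^{-1/2}$. In section 5 we show that, between consecutive dyadic quantiles, $r(x)-x$ is a constant plus a difference of two convex functions of bounded size. This leads to a predictor that attains the rate $T^{-4/5}$. The risks are compared in section 6.

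## 2. Mean-reverting diffusions

### 2.1. Model

For $\theta\geqslant0$, let $\mathscr B(\theta)$ be the set of drifts satisfying the following assumption.

**Assumption 2.1.** *The function $b:\mathbb R\to\mathbb R$ is Lipschitz, takes both positive and negative values, and satisfies $b'\leqslant-\theta$ almost everywhere.*

Equation (1) then has an invariant density $\mu(x)\propto\exp(2\int_0^xb)$, whose tails decrease at least exponentially. The stationary solution is reversible. We write $\mathrm P,\mathrm E$ for the stationary process, $\mathrm P_x,\mathrm E_x$ for the process started at $x$, and $(P_t)$ for the semigroup. The dependence on $b$ is usually implicit. We set
$$R_T^*(\theta)=\inf_p\sup_{b\in\mathscr B(\theta)}\mathrm E\big(p-r(X_T)\big)^2,\qquad
\rho_T^*(\theta)=\inf_{\widehat r}\sup_{b\in\mathscr B(\theta)}\int\mathrm E\big(\widehat r(x)-r(x)\big)^2d\mu(x),$$
where the infima are over all measurable rules based on $X_{(T)}$.

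The process $h^{-1/2}X_{ht}$ has drift $\sqrt h\,b(\sqrt h\,x)$. This change of scale turns $(h,T,\theta)$ into $(1,T/h,\theta h)$ and divides both risks by $h$. Both minimax risks are also nonincreasing in $T$, since one can discard the beginning of the record. **Until section 6 we take $h=1$ and $T=n$, an integer with $n\geqslant4$.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $F$ be the distribution function of $\mu$, and put
$$H=\min(F,1-F),\qquad L=\frac1{\max\mu},\qquad g(x)=r(x)-x .$$
A variable $\xi$ is called *sub-Gaussian* if $\mathrm Ee^{\lambda\xi}\leqslant e^{\lambda^2/2}$ for all real $\lambda$.

**Example 2.1.** *Ornstein-Uhlenbeck process.* For $b(x)=-\theta x$ we have $L=\sqrt{\pi/\theta}$ and $g(x)=(e^{-\theta}-1)x$.

### 2.2. Lemmas

**Lemma 2.1.** *Let $b\in\mathscr B(0)$ and $a=P_1b$.*

1. *The function $a$ is nonincreasing, $g$ is of class $C^2$, $-1\leqslant g'\leqslant0$, and $g''=2a-2b(1+g')$.*
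2. *There is a $C^1$ function $v$ with values in $[0,1]$ such that $g=\frac12v'+bv$.*
3. *We have $\max(|a|,|b|,|g|)\leqslant\mu/(2H)$.*
4. *Under $\mathrm P_x$, $X_1-r(x)$ is sub-Gaussian. Under $\mathrm P$, so are $X_1-X_0$ and $g(X_0)$.*

*Proof.* Let $r_t(x)=\mathrm E_xX_t=x+\int_0^tP_sb(x)\,ds$. Two solutions of (1) driven by the same Brownian motion keep their order, and their distance is nonincreasing. Hence $r_t$ is nondecreasing and 1-Lipschitz. Also, $P_tb$ is nonincreasing, Lipschitz uniformly in $t$, and jointly continuous in $(t,x)$.

For $\varphi\in C_c^\infty$, reversibility gives $\int r_t\varphi\,d\mu=\int xP_t\varphi(x)\,d\mu(x)$. Differentiating in $t$ and using reversibility again,
$$\int\varphi\,P_tb\,d\mu=\int r_t\,\big(\tfrac12\varphi''+b\varphi'\big)\,d\mu=-\tfrac12\int r_t'\varphi'\,d\mu .$$
Thus $\frac12(\mu r_t')'=\mu P_tb$ in the sense of distributions. Since $\mu r_t'$ vanishes at infinity,
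$$\int_{-\infty}^xP_tb\,d\mu=-\int_x^\infty P_tb\,d\mu=\tfrac12\mu(x)r_t'(x). \tag{2}$$
It follows that $r_t(x)$ is of class $C^{1,2}$ and that $\frac12r_t''+br_t'=P_tb=\partial_tr_t$. Taking $t=1$ gives 1. Integrating over $t\in[0,1]$ gives 2, with $v=\int_0^1r_t'\,dt$.

If $P_tb(x)\geqslant0$, monotonicity and (2) give $P_tb(x)F(x)\leqslant\mu(x)/2$. Otherwise they give $|P_tb(x)|(1-F(x))\leqslant\mu(x)/2$. This proves 3.

By Itô's formula, $X_1-r(x)=\int_0^1r'_{1-t}(X_t)\,dW_t$ under $\mathrm P_x$. The integrand lies in $[0,1]$, so this variable is sub-Gaussian.

For the stationary process we use the decomposition of Lyons and Zheng [13]. By reversibility, $W_1'=X_0-X_1-\int_0^1b(X_t)\,dt$ is standard normal, and $X_1-X_0=(W_1-W_1')/2$. Convexity shows that $X_1-X_0$ is sub-Gaussian. By Jensen's inequality, so is its conditional mean $g(X_0)$. □

We denote by $\sigma_x$ the first hitting time of $x$. The concavity in the next lemma is a classical property of log-concave densities (see [1]).

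**Lemma 2.2.** *Let $b\in\mathscr B(0)$. The function $J=\mu\circ F^{-1}$ is concave on $(0,1)$, and*
$$\mu\geqslant \frac HL,\qquad \mathrm E_y\sigma_x\leqslant\frac{2|x-y|}{\mu(x)}. \tag{3}$$
*If $b\in\mathscr B(\theta)$ with $\theta>0$, then $L\leqslant\sqrt{\pi/\theta}$.*

*Proof.* The derivative $J'=2b\circ F^{-1}$ is nonincreasing. Since $J$ is positive and concave, $J(u)\geqslant\min(u,1-u)\max J$, which is the first inequality. Moreover $J(u)/u$ is nonincreasing, so $F/\mu$ is nondecreasing. For $y<x$, the usual formula for mean hitting times gives
$$\mathrm E_y\sigma_x=2\int_y^x\frac{F(z)}{\mu(z)}\,dz\leqslant\frac{2(x-y)}{\mu(x)}.$$
The case $y>x$ is symmetric. Finally, if $b'\leqslant-\theta$ and $x_0$ is the mode, then $\mu(x)\leqslant L^{-1}e^{-\theta(x-x_0)^2}$. Integration gives the bound on $L$. □

## 3. Lower bounds

For probability measures $P,Q$, a statistic $\xi$ and real numbers $u,u'$, we have
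$$\mathrm E_P(\xi-u)^2+\mathrm E_Q(\xi-u')^2\geqslant\frac{(u-u')^2}2\int\min(dP,dQ)\geqslant\frac{(u-u')^2}4\,e^{-\mathrm{KL}(P,Q)}, \tag{4}$$
where KL is the Kullback-Leibler divergence. The second inequality is Lemma 2.6 of [15]. We also need to know how a change of drift moves the regression function.

**Lemma 3.1.** *Let $b,\widetilde b\in\mathscr B(0)$ be 3-Lipschitz, with $\widetilde b-b$ everywhere nonnegative or everywhere nonpositive. Suppose that $|b|\leqslant A$ on $[x-3,x+3]$, and that $|\widetilde b-b|\geqslant\delta$ on an interval $I\subset[x-2,x+2]$ of length $1/2$. Then the regression functions satisfy $|\widetilde r(x)-r(x)|\geqslant ce^{-A^2}\delta$.*

*Proof.* Start both diffusions at $x$ and drive them by the same Brownian motion. Their difference $\Delta$ solves $\Delta_t'=-\beta_t\Delta_t+(\widetilde b-b)(X_t)$, with $\beta_t\in[0,3]$. Therefore
$$|\widetilde r(x)-r(x)|\geqslant e^{-3}\,\mathrm E_x\int_0^1|\widetilde b-b|(X_t)\,dt .$$
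Consider the event that the path stays in $[x-3,x+3]$ during $[0,1]$ and in $I$ during $[1/2,1]$. For Brownian motion its probability is at least an absolute constant. By Girsanov's theorem and the Cauchy-Schwarz inequality, its probability under $\mathrm P_x$ is at least $ce^{-A^2}$. On this event the integral is at least $\delta/2$. □

### 3.1. A bound for both risks

We use the convention $0^{-1/2}=\infty$.

**Proposition 3.1.** *For $0\leqslant\theta\leqslant1$, both $R_n^*(\theta)$ and $\rho_n^*(\theta)$ are at least $c\,n^{-1}\min(\theta^{-1/2},n^{1/5})$.*

*Proof.* We use Assouad's method (see [15]). Let
$$m=\lfloor\min(\theta^{-1/2},n^{1/5})\rfloor,\qquad\delta=\sqrt{m/n}\leqslant m^{-2},\qquad\chi(x)=\big(\min(x,1-x)\big)_+ .$$
For $\omega\in\{0,1\}^m$ put
$$b_\omega(x)=-\frac{2x}{m^2}+\delta\sum_{j=0}^{m-1}\omega_j\,\chi(x-j).$$
Then $-3m^{-2}\leqslant b_\omega'\leqslant-m^{-2}$, so $b_\omega$ is 3-Lipschitz and belongs to $\mathscr B(\theta)$. The perturbation changes $2\int_0^xb_\omega$ by at most $\delta m/2\leqslant1/2$. Hence
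$$c/m\leqslant\mu_\omega\leqslant C/m\quad\text{on }[0,m], \tag{5}$$
and the ratios $\mu_\omega/\mu_{\omega'}$ are bounded on $\mathbb R$ by an absolute constant.

Let $x\in[j,j+1]$, and let $\omega,\omega'$ differ only in coordinate $j$. Lemma 3.1, with $A=9$ and $I=[j+\frac14,j+\frac34]$, gives
$$|r_\omega(x)-r_{\omega'}(x)|\geqslant c\delta .$$

Let $O$ be the time spent in $[j,j+1]$ during $[0,n]$. Under $b_\omega$, (5) gives $\mathrm EO\leqslant Cn/m$. By the strong Markov property, $\mathrm E_xO\leqslant\mathrm E_x\sigma_y+\mathrm E_yO$ for every $y$. Average over $y$ according to $\mu_\omega$ conditioned on $[0,m]$. By (3) and (5),
$$\mathrm E_xO\leqslant Cm^2+Cn/m\leqslant Cn/m .$$
Girsanov's theorem bounds the divergence between the two laws of $X_{(n)}$ started at $x$ by $\delta^2\mathrm E_xO\leqslant C$. The divergence between the two stationary laws is likewise at most $C+\delta^2\mathrm EO\leqslant C$. In both cases, by (4), the two mean squared errors of any estimator of $r(x)$ add up to at least $c\delta^2$.

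For the QER, use the stationary case. Average over $\omega$, and integrate over $x\in[0,m]$ using the lower bound in (5). The average QER is at least $c\delta^2=cm/n$.

For the QEP, regard $p$ as a function of the reversed path $(X_{n-t})_{0\leqslant t\leqslant n}$. Given $X_n=x$, this path has law $\mathrm P_x$. The QEP is therefore $\int\mathrm E_x(p-r(x))^2d\mu(x)$, and the same averaging applies. □

**Example 3.1.** *Ornstein-Uhlenbeck process.* The slopes of the drifts $b_\omega$ differ by at most 50% from that of the Ornstein-Uhlenbeck process with parameter $2/m^2$. The efficiency bound of [2] for that process is less than $1/n$. Allowing this departure from linearity makes the minimax risk at least $cm/n$, for every $m\leqslant n^{1/5}$.

### 3.2. A larger bound for the QER

**Proposition 3.2.** *For $0\leqslant\theta\leqslant n^{-2/5}$,*
$$\rho_n^*(\theta)\geqslant\frac{c\,\min(\theta^{-1/2},n^{1/2})}{n\sqrt{\log(e+n\theta)}}.$$

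*Proof.* Put $\vartheta=\max(\theta,1/n)$ and $\lambda=\sqrt{\log(e+n\vartheta)}$. We compare
$$b_0(x)=-\vartheta x,\qquad b_1(x)=-\vartheta x-(x-z)_+ ,$$
which both belong to $\mathscr B(\theta)$. The level $z>0$ is defined by
$$\psi(z)=2n\mu_0(0),\qquad\text{where }\psi(x)=\int_0^{x_+}e^{\vartheta y^2}dy .$$

Under $b_0$, the Itô-Tanaka formula shows that $\psi(X_t)$ minus half the local time at $0$ is a local martingale. The mean local time up to time $n$ is $n\mu_0(0)$. Stopping at $\sigma_z\wedge n$ gives
$$\psi(z)\,\mathrm P(X_0\leqslant0,\ \sigma_z\leqslant n)\leqslant n\mu_0(0)/2 .$$
So the event $\{\max_{t\leqslant n}X_t<z\}$ has probability at least $1/4$ under $b_0$. On $(-\infty,z]$ the drifts agree and $\mu_1\geqslant\mu_0$. The two stationary laws $Q_0,Q_1$ of $X_{(n)}$ therefore satisfy $\int\min(dQ_0,dQ_1)\geqslant1/4$.

Let $s=z\sqrt\vartheta$. Then
$$\frac{2n\vartheta}{\sqrt\pi}=\int_0^se^{y^2}dy\geqslant\frac{e^{s^2}-1}{2s},$$
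so $e^{s^2}\leqslant1+3n\vartheta s$. Since $n\vartheta\geqslant1$, this gives $s\leqslant C\lambda$, and then $e^{s^2}\leqslant Cn\vartheta\lambda$. For $x\in[z-1,z]$ we obtain
$$\mu_1(x)\geqslant\mu_0(x)\geqslant e^{-1}\mu_0(z)\geqslant\frac c{n\lambda\sqrt\vartheta}.$$

Moreover $\vartheta z\leqslant C\lambda\sqrt\vartheta\leqslant C$, because $\vartheta\leqslant n^{-2/5}$. Lemma 3.1 with $I=[z+\frac12,z+1]$ gives $|r_0(x)-r_1(x)|\geqslant c$ on $[z-1,z]$. Integrate the first inequality of (4) over this interval. The sum of the two QERs is at least $c/(n\lambda\sqrt\vartheta)$, and $\lambda^2\leqslant C\log(e+n\theta)$. □

## 4. Upper bound for the QER

### 4.1. Level sets of the invariant density

For integers $j\geqslant1$, let $S_j$ be the interval $\{\mu\geqslant e^{-j}/L\}$, and denote its length by $|S_j|$. Put $D(x)=\mathrm E|x-X_0|$.

**Lemma 4.1.** *For $b\in\mathscr B(0)$ and $j\geqslant1$,*
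$$\mu(S_j^c)\leqslant2e^{-j},\qquad L/4\leqslant|S_j|\leqslant2(j+1)L,\qquad\sup_{S_j}D\leqslant(2j+3)L,$$
$$\int_{S_j}|g|\,dx\leqslant j+1,\qquad\int_{S_j}g^2\,dx\leqslant(j+2)^2\max(1,4/L).$$

*Proof.* By (3), $H<e^{-j}$ outside $S_j$. This gives the first bound, and then $|S_j|\geqslant L\mu(S_1)\geqslant L/4$. Also by (3),
$$|S_j|=\int_{S_j}\frac{d\mu}{\mu}\leqslant2L\int_0^{1/2}\frac{du}{\max(e^{-j},u)}\leqslant2(j+1)L .$$
The median of $\mu$ belongs to $S_1$, and the value of $D$ there is $\int H\,dx\leqslant L$. The bound on $D$ follows.

As $(\log\mu)'=2b$, we have $\int_{S_j}|b|\,dx=j$. Split $S_j$ into at most two intervals on which $g$ has constant sign, and integrate $g=\frac12v'+bv$ over each. This gives $\int_{S_j}|g|\,dx\leqslant j+1$.

Every point of $S_j$ lies in a subinterval of length $\eta=\min(1,L/4)$. Since $g$ is 1-Lipschitz, $\sup_{S_j}|g|\leqslant(j+1)/\eta+\eta\leqslant(j+2)/\eta$. The last bound follows. □

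### 4.2. The estimator

We combine the method of analogues [12] with soft thresholding [6]. Fix $x$ and define
$$\tau_1=\sigma_x,\qquad\tau_{i+1}=\inf\{t\geqslant\tau_i+1:X_t=x\},\qquad Z_i=X_{\tau_i+1}-x .$$
The $Z_i$ are independent and identically distributed, and $Z_i-g(x)$ is sub-Gaussian. The first $N=\#\{i:\tau_i\leqslant n-1\}$ of them are observed, and $N\leqslant n$.

Let $\bar Z_k$ be the mean of $Z_1,\dots,Z_k$, and let $s_k=2\sqrt{(\log n)/k}$. Define $\widehat g(x)$ as the point of $[\bar Z_N-s_N,\bar Z_N+s_N]$ nearest to $0$, with $\widehat g(x)=0$ if $N=0$. Put $\widehat r(x)=x+\widehat g(x)$. We denote by $\check p$ the predictor obtained by computing $\widehat r$ from the reversed path and evaluating it at $X_n$.

**Proposition 4.1.** *For every $b\in\mathscr B(0)$, the QER of $\widehat r$ and the QEP of $\check p$ are at most*
$$C\min\Big(\frac{(1+L)\log^3n}n,\ \frac1{\sqrt n}\Big).$$

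*Proof.* We omit the argument $x$. Soft thresholding is 1-Lipschitz, so for $N\geqslant1$
$$|\widehat g-g|\leqslant\min(|g|,2s_N)+\big(|\bar Z_N-g|-s_N\big)_+ .$$
The mean square of the last term is at most
$$\sum_{k\leqslant n}\mathrm E\big(|\bar Z_k-g|-s_k\big)_+^2\leqslant\sum_{k\leqslant n}\frac4k\,e^{-ks_k^2/2}\leqslant\frac4n .$$

Let $N'=\#\{i:\tau_i-\tau_1\leqslant n/4\}$. On $\{\tau_1\leqslant n/2\}$ we have $N\geqslant N'\geqslant1$. By (3) and Lemma 2.1,
$$\mathrm P(\tau_1>n/2)\leqslant\frac{4D}{n\mu},\qquad \mathrm E(\tau_2-\tau_1)\leqslant\kappa:=1+\frac{2(1+|g|)}\mu .$$
Markov's inequality gives $\mathrm P(N'\leqslant k)\leqslant4k\kappa/n$. Using this for $k<n$,
$$\mathrm E\frac1{N'}=\sum_{k\geqslant1}\frac{\mathrm P(N'\leqslant k)}{k(k+1)}\leqslant\frac{5\kappa\log n}n .$$
The QER of $\widehat r$ is therefore at most $C(A_1+A_2+1/n)$, where
$$A_1=\int g^2\min\Big(\mu,\frac{4D}n\Big)dx,\qquad A_2=\int\min\Big(g^2,\frac{\kappa\log^2n}n\Big)d\mu .$$
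Given $X_n=x$, the reversed path has law $\mathrm P_x$, under which $\tau_1=0$. The same calculation bounds the QEP of $\check p$ by $C(A_2+1/n)$.

Let $S=S_j$ with $j=\lceil2\log n\rceil$. Since $g(X_0)$ is sub-Gaussian, the Cauchy-Schwarz inequality gives $\int_{S^c}g^2d\mu\leqslant C/n$. By Lemma 4.1, every measurable $B\subset S$ satisfies
$$\int_B\kappa\,d\mu\leqslant C(|B|+\log n).$$
Taking $B=S$ gives $A_2\leqslant C(1+L)n^{-1}\log^3n$. The set $B=S\cap\{|g|>n^{-1/4}\}$ has measure at most $Cn^{1/4}\log n$, and this choice gives
$$A_2\leqslant n^{-1/2}+Cn^{-3/4}\log^3n\leqslant Cn^{-1/2}.$$

For $A_1$, Lemma 4.1 first gives
$$A_1\leqslant\frac Cn+\frac4n\,\sup_SD\int_Sg^2dx\leqslant\frac{C(1+L)\log^3n}n .$$
This completes the proof when $L\leqslant4$. Suppose $L>4$, and put $S_0=\emptyset$. On $S_j\setminus S_{j-1}$ we have $\mu D\leqslant(2j+3)e^{1-j}$. Hence
$$A_1\leqslant\frac2{\sqrt n}\int g^2\sqrt{\mu D}\,dx\leqslant\frac2{\sqrt n}\sum_{j\geqslant1}(j+2)^2\sqrt{(2j+3)e^{1-j}}\leqslant\frac C{\sqrt n}.\qquad\square$$

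## 5. Upper bound for the QEP

### 5.1. Approximation of the regression function

For $k\geqslant1$ let
$$I_k=\{2^{-k-1}<1-F\leqslant2^{-k}\},\qquad I_{-k}=\{2^{-k-1}\leqslant F<2^{-k}\}.$$
These intervals form a partition of $\mathbb R$. For $k\neq0$, the interval $I_k$ has mass $w_k=2^{-|k|-1}$, and we denote its length by $\ell_k$.

The function $g$ is monotone and Lipschitz, but the usual regression exponent for such functions is only $2/3$. The next lemma provides a second derivative, with a bound that holds for every drift in the class.

**Lemma 5.1.** *For $b\in\mathscr B(0)$ and $k\neq0$,*
$$\sup_{I_k}|g|\leqslant\min\big(\ell_k^{-1},\sqrt{3|k|}\,\big),\qquad\ell_k\int_{I_k}|g''|\,dx\leqslant40 .$$

*Proof.* Write $I=I_k$ and $\ell=\ell_k$. For $u<u'$, concavity gives $J(u)\geqslant\frac u{u'}J(u')$ and $J(u')\geqslant\frac{1-u'}{1-u}J(u)$. Thus $\mu$ varies by a factor of at most 2 on $I$, and $\mu\leqslant2w_k/\ell$ there. Since $H\geqslant w_k$ on $I$, Lemma 2.1 gives
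$$\max(|a|,|b|,|g|)\leqslant1/\ell\quad\text{on }I. \tag{6}$$
As $g$ is monotone and $g(X_0)$ is sub-Gaussian, $H\leqslant e^{-g^2/2}$. Hence $g^2\leqslant2\log(1/w_k)\leqslant3|k|$ on $I$.

Recall that $g''=2a-2b(1+g')$, with $0\leqslant1+g'\leqslant1$. By (6), $\int_I|g''|\leqslant4$, which suffices when $\ell\leqslant2$.

Suppose $\ell>2$, and write $V_I$ for total variation on $I$. The functions $a,b,g$ are monotone, so each has variation at most $2/\ell$. Therefore
$$V_I(g'')\leqslant2V_I(a)+2V_I(b)+\frac2\ell\int_I|g''|\leqslant\frac{16}\ell .$$
If $[x,x+1]\subset I$, the mean value theorem shows that both $|g''(x)|$ and $|g''(x+1)|$ are at most
$$|g'(x)|+|g'(x+1)|+V_{[x,x+1]}(g'').$$
Integrate over all such $x$. The points $x$ and $x+1$ together cover $I$, so
$$\int_I|g''|\leqslant2\big(2V_I(g)+V_I(g'')\big)\leqslant\frac{40}\ell.\qquad\square$$

We use the following theorem of Bronshtein [3]. For every $A>0$ and $\delta>0$, the convex functions on $[0,1]$ that are bounded by $A$ and $A$-Lipschitz admit a $\delta$-net for the uniform norm of log-cardinality at most $C_A\delta^{-1/2}$. Let
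$$\Psi=\Big\{\psi\in C^2[0,1]:\ \psi(0)=0,\ |\psi(1)|\leqslant2,\ \int_0^1|\psi''|\leqslant40\Big\}.$$
Splitting $\psi''$ into its positive and negative parts writes each $\psi\in\Psi$ as a difference of two such functions, with an absolute $A$. Thus $\Psi$ has a $\delta$-net of log-cardinality at most $C\delta^{-1/2}$.

Put $\delta_k=2^{|k|/4}n^{-2/5}$ and $K=\lceil4\log_2n\rceil$.

**Lemma 5.2.** *There is a finite set $\mathscr G$ of bounded measurable functions vanishing outside $(-n^2,n^2)$, with $\log|\mathscr G|\leqslant Cn^{1/5}$, that has the following property. For every $b\in\mathscr B(0)$ and $x_0\in\mathbb R$, some $\phi\in\mathscr G$ satisfies*
$$|\phi(x-x_0)-g(x)|\leqslant C\delta_k\quad\text{for all }k\neq0\text{ and all }x\in I_k\text{ with }|x-x_0|<n^2 .$$

*Proof.* The class $\mathscr B(0)$ is invariant under translations, so we may take $x_0=0$. For $|k|\leqslant K$, let $[y,z]$ be the closure of $I_k\cap(-n^2,n^2)$ if this set is nonempty, and put
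$$\psi_k(t)=g\big(y+t(z-y)\big)-g(y).$$
We have $|\psi_k(1)|\leqslant\min(\ell_k,2/\ell_k)\leqslant2$, so $\psi_k\in\Psi$ by Lemma 5.1. For each such $k$, record either that the set is empty or the following data:

- the endpoints $y,z$, rounded outwards to $n^{-1}\mathbb Z$;
- the value $g(y)\in[-\sqrt{3K},\sqrt{3K}]$, rounded to $n^{-1}\mathbb Z$;
- an element of a fixed $\delta_k$-net of $\Psi$ that lies within $\delta_k$ of $\psi_k$.

The logarithm of the number of possible records is at most
$$C\sum_{0<|k|\leqslant K}\big(\log n+\delta_k^{-1/2}\big)\leqslant C\log^2n+Cn^{1/5}\leqslant Cn^{1/5}.$$

The increasing affine map from the rounded interval onto $[y,z]$ moves points by at most $1/n$. The data for $k$ therefore define a function on the rounded interval that is within $\delta_k+2/n\leqslant3\delta_k$ of $g$. For $|x|<n^2$, define $\phi(x)$ using the rounded interval of smallest $|k|$ that contains $x$, with a fixed rule for ties. Put $\phi(x)=0$ if there is none.

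This gives the required bound wherever a rounded interval is used. Any other $x$ with $|x|<n^2$ lies in some $I_k$ with $|k|>K$. There $\delta_k\geqslant2^{|k|/8}$, so $|g(x)|\leqslant\sqrt{3|k|}\leqslant C\delta_k$. □

### 5.2. The predictor

From now on we use only $X_0,X_1,\dots,X_n$. Let $\mathscr F_i=\sigma(X_0,\dots,X_i)$ and write
$$Y_i=X_{i+1}-X_i=g(X_i)+\varepsilon_i .$$
Conditionally on $\mathscr F_i$, the variable $\varepsilon_i$ is sub-Gaussian. We construct two $\mathscr F_i$-measurable estimates of $g(X_i)$. The first is accurate for a truncated loss. The second is crude but rarely makes a large error.

The first estimate uses exponential weights (see [4]). For $\phi\in\mathscr G$ let $\phi_i=\phi(X_i-\lfloor X_0\rfloor)$, and define a probability on $\mathscr G$ by
$$\pi_i(\phi)\propto\exp\Big(-\frac14\sum_{s<i}(Y_s-\phi_s)^2\Big).$$
Let $\bar\gamma_i$ be the smallest median of $\phi_i$ under $\pi_i$.

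**Lemma 5.3.** *For $b\in\mathscr B(0)$, we have $\sum_{i<n}\mathrm E\min\big((\bar\gamma_i-g(X_i))^2,16\big)\leqslant Cn^{1/5}$.*

*Proof.* Put $d_s(\phi)=\phi_s-g(X_s)$, $\Delta_i=|\bar\gamma_i-g(X_i)|$ and
$$\Pi_i=\frac1{|\mathscr G|}\sum_{\phi\in\mathscr G}\exp\sum_{s<i}\Big(\frac12d_s(\phi)\varepsilon_s-\frac14d_s(\phi)^2\Big).$$
The terms of this sum are proportional to $\pi_i(\phi)$. At least half the mass of $\pi_i$ is on functions with $|d_i(\phi)|\geqslant\Delta_i$. Hence
$$\mathrm E\Big[\frac{\Pi_{i+1}}{\Pi_i}\,\Big|\,\mathscr F_i\Big]\leqslant\sum_\phi\pi_i(\phi)\,e^{-d_i(\phi)^2/8}\leqslant\frac{1+e^{-\Delta_i^2/8}}2\leqslant1-c\min(\Delta_i^2,16).$$
Since $\Pi_0=1$ and $\log u\leqslant u-1$, we obtain $\mathrm E\log\Pi_n\leqslant-c\sum_{i<n}\mathrm E\min(\Delta_i^2,16)$.

Let $\phi^*$ be given by Lemma 5.2 with $x_0=\lfloor X_0\rfloor$. It is $\mathscr F_0$-measurable, so $\mathrm E[d_s(\phi^*)\varepsilon_s]=0$. Keeping only this term in $\Pi_n$,
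$$\mathrm E\log\Pi_n\geqslant-\log|\mathscr G|-\frac14\sum_{s<n}\mathrm E\,d_s(\phi^*)^2 .$$
By Lemma 2.1, $\mathrm E(X_s-X_0)^2\leqslant n^2$. So the event $\{|X_s-\lfloor X_0\rfloor|\geqslant n^2\}$ has probability at most $Cn^{-2}$. On this event $d_s(\phi^*)=-g(X_s)$, which contributes at most $C/n$ by the Cauchy-Schwarz inequality. Thus
$$\mathrm E\,d_s(\phi^*)^2\leqslant C\sum_{k\neq0}w_k\delta_k^2+\frac Cn\leqslant Cn^{-4/5}.$$
Comparing the two bounds on $\mathrm E\log\Pi_n$ gives the result. □

For the second estimate, divide $\mathbb R$ into the bins $[j,j+1)$, $j\in\mathbb Z$, and let $q=\lceil6\log n\rceil$. If the bin of $X_i$ contains $X_s$ for at least $q$ indices $s<i$, let $\widetilde\gamma_i$ be the mean of $Y_s$ over the first $q$ of them. Otherwise put $\widetilde\gamma_i=0$. Let
$$B_i=\{|\widetilde\gamma_i-g(X_i)|>2\}.$$

**Lemma 5.4.** *For $b\in\mathscr B(0)$, we have $\sum_{i<n}\mathrm P(B_i)\leqslant C\log^2n$.*

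*Proof.* For each integer $t<n$, add the $\varepsilon_s$ over the first $q$ indices $s\in[t,n-1]$ at which $X_s$ is in the bin of $X_t$, or over all of them if there are fewer. This is a martingale transform with coefficients in $\{0,1\}$, at most $q$ of which are nonzero. It exceeds $q$ in absolute value with probability at most $2e^{-q/2}\leqslant2n^{-3}$. Outside an event of probability $2n^{-2}$, this happens for no $t$.

Outside that event, since $g$ is 1-Lipschitz, $B_i$ can occur only if the bin of $X_i$ has fewer than $q$ earlier visits and $|g(X_i)|>2$. By Lemma 5.1, $X_i$ then lies in an interval $I_k$ with $\ell_k<1/2$.

Those intervals with $|k|\leqslant K$ meet at most $4K$ bins, and each bin accounts for at most $q$ such indices $i$. The intervals with $|k|>K$ have total mass $2^{-K}\leqslant n^{-4}$. Hence $\sum_{i<n}\mathrm P(B_i)\leqslant4Kq+C$. □

Let $\gamma_i=\gamma_i(X_0,\dots,X_i)$ be the point of $[\widetilde\gamma_i-2,\widetilde\gamma_i+2]$ nearest to $\bar\gamma_i$. To predict at the single time $n$, we average over the length of the record, as in [16] and in Lemma 6 of [7]:
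$$\widehat p=X_n+\frac1n\sum_{i=0}^{n-1}\gamma_i(X_{n-i},\dots,X_n).$$

**Proposition 5.1.** *For every $b\in\mathscr B(0)$, the QEP of $\widehat p$ is at most $Cn^{-4/5}$.*

*Proof.* By convexity and stationarity,
$$\mathrm E\big(\widehat p-r(X_n)\big)^2\leqslant\frac1n\sum_{i<n}\mathrm E\big(\gamma_i-g(X_i)\big)^2 .$$
Outside $B_i$, the point $g(X_i)$ lies in $[\widetilde\gamma_i-2,\widetilde\gamma_i+2]$, so
$$|\gamma_i-g(X_i)|\leqslant\min\big(|\bar\gamma_i-g(X_i)|,4\big).$$
By Lemma 5.3, these events contribute at most $Cn^{1/5}$ to the sum.

On $B_i$ we use $|\gamma_i-g(X_i)|\leqslant2+2U$, where $U=\max_{s<n}\max(|Y_s|,|g(X_s)|)$. Lemma 2.1 gives $\mathrm P(U>t)\leqslant4ne^{-t^2/2}$, whence
$$\mathrm E[U^2\mathbf 1_{B_i}]\leqslant8(\log n)\,\mathrm P(B_i)+Cn^{-2}.$$
By Lemma 5.4, the events $B_i$ contribute at most $C\log^3n\leqslant Cn^{1/5}$. □

**Remark 5.1.** The predictor $\widehat p$ uses one observation per horizon, while Proposition 3.1 allows the whole path. Over $\mathscr B(0)$, continuous observation therefore does not improve the order of the minimax QEP.

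## 6. Risk comparison

We return to a general horizon.

**Theorem 6.1.** *Consider model (1) under Assumption 2.1. Let $h>0$, $n=T/h\geqslant4$, $0\leqslant\theta\leqslant1/h$ and $\Lambda=(\theta h)^{-1/2}\in[1,\infty]$. There are absolute constants $c,C>0$ such that*
$$c\,\min(\Lambda,n^{1/5})\;\leqslant\;\frac T{h^2}\,R_T^*(\theta)\;\leqslant\;C\min(\Lambda\log^3n,\ n^{1/5}),$$
$$\frac{c\,\min(\Lambda,n^{1/2})}{\sqrt{\log(e+\theta T)}}\;\leqslant\;\frac T{h^2}\,\rho_T^*(\theta)\;\leqslant\;C\min(\Lambda\log^3n,\ n^{1/2}).$$
*In particular, $R_T^*(0)\asymp h(h/T)^{4/5}$ and $\rho_T^*(0)\asymp h(h/T)^{1/2}$.*

*Proof.* By the scaling and monotonicity noted in section 2.1, we may take $h=1$ and $n$ an integer.

Proposition 3.1 gives the lower bound for the QEP, and also the one for the QER when $\theta\geqslant n^{-2/5}$. Proposition 3.2 covers smaller $\theta$.

The upper bounds follow from Propositions 4.1 and 5.1, together with $L\leqslant\sqrt\pi\,\Lambda$. For the QEP, use whichever of $\check p$ and $\widehat p$ has the smaller bound. □

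**Corollary 6.1.** *Fix $h>0$ and $\alpha>0$. Then*
$$\lim_{T\to\infty}\frac1{\log T}\,\log\frac{\rho_T^*(T^{-\alpha})}{R_T^*(T^{-\alpha})}=
\begin{cases}0&\text{if }\alpha\leqslant2/5,\\ \alpha/2-1/5&\text{if }2/5\leqslant\alpha\leqslant1,\\ 3/10&\text{if }\alpha\geqslant1.\end{cases}$$

*Proof.* Apply Theorem 6.1 with $\Lambda=h^{-1/2}T^{\alpha/2}$. □

**Remark 6.1.** The separation does not require many unknown parameters. The two drifts of Proposition 3.2 belong to the family $-\vartheta x-\omega(x-z)_+$, $\omega\in[0,1]$, in which $\vartheta$ and $z$ are known and depend on $T$. For $h=1$, $T$ an integer and $\vartheta=1/T$, the minimax QER of this family is at least $cT^{-1/2}$, while its minimax QEP is at most $CT^{-4/5}$.

**Remark 6.2.** The equivalence in [2] is a limit at a fixed parameter of a fixed model, and our results do not contradict it. By Proposition 4.1, the rate $1/T$ survives up to a factor $\log^3T$ at every fixed drift of $\mathscr B(0)$. Theorem 6.1 gives the extent to which this can hold uniformly. We have not determined the exact logarithmic factors for general $\theta>0$, nor the sharp constants for $\theta=0$.
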